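\documentclass[DIV12]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tw}{\mathsf{tw}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\fpsp}{\mathrm{FP}^{\#\mathrm{P}}}
\newcommand{\ucqneq}{\mathrm{UCQ}^{\neq}}
\DeclareMathOperator{\dom}{dom}

\title{Probability Evaluation on\\Treewidth-Constructible Instance Families:\\A Dichotomy in Every Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On tuple-independent databases of bounded treewidth, the probability of any fixed monadic second-order (MSO) query can be computed efficiently. Amarilli, Bourhis and Senellart proved a converse for signatures of arity two: one first-order (FO) query is \#P-hard, under randomized reductions, on every efficiently constructible family of unbounded treewidth. They asked whether this holds in higher arity.

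We show that it holds on every finite signature, under the same constructibility assumption, with an FO query that depends only on the signature. Our reduction is randomized with zero error, makes one oracle call, and uses only the probabilities $0$, $1/2$ and $1$. It also rules out multiplicative approximation unless $\mathrm{NP}=\mathrm{RP}$. The proof rests on a structure theorem for instances whose size is polynomial in their treewidth. We then show that higher arity differs from arity two, where monotone hard queries are known: if some relation has arity at least four, then every monotone MSO query is tractable on some efficiently constructible family of unbounded treewidth.
\end{abstract}

\section{Introduction}

A \emph{tuple-independent database} is a relational instance in which each fact is present with a given probability, independently of the others. Computing the probability that it satisfies a fixed Boolean query is \#P-hard in general. One can regain tractability by restricting the query, and Dalvi and Suciu~\cite{DS12} determined exactly when this works for unions of conjunctive queries. One can also restrict the instances: all MSO queries are tractable on instances of bounded treewidth, whatever the signature~\cite{ABS15}.

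Amarilli, Bourhis and Senellart~\cite{ABS16} showed that the treewidth bound cannot be relaxed when relations have arity at most two. They gave an FO query that is hard, under randomized reductions, on every unbounded-treewidth family that is \emph{treewidth-constructible}, meaning that members of large treewidth can be produced in polynomial time. Amarilli and Monet~\cite{AM22} later obtained hardness on all such graph families for a much simpler query, which asks whether two edges share a vertex. This query is a union of conjunctive queries with disequalities ($\ucqneq$), so it is monotone.

Thus the upper bound holds for all relational databases, while the lower bounds concern labeled graphs. Two questions follow:
\begin{itemize}
\item Does treewidth still characterize the tractable constructible families when relations have more than two attributes? This was left open in~\cite[Sections~4 and~10]{ABS16}.
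\item If so, can the hard query still be monotone?
\end{itemize}
We answer the first question positively. We answer the second negatively from arity four onwards, unless \#P is tractable.

\paragraph*{Contributions}
Our \emph{main result} (Theorem~\ref{thm:main}) removes the arity restriction from the dichotomy of~\cite{ABS16}. For each finite signature we construct one FO query whose probability is $\fpsp$-complete to compute, under zero-error randomized reductions, on every treewidth-constructible family of unbounded treewidth. The reduction encodes the number of models of a 3-CNF formula in a single probability. As a consequence, on the same families and under the same reductions, it is NP-hard to decide whether the probability is nonzero.

The main ingredient is a \emph{structure theorem} (Theorem~\ref{thm:structure}). In arity two, one deletes facts until only a subdivision of a prescribed planar graph is left. In higher arity, a fact kept to connect two elements brings other elements with it, and these create unwanted connections that cannot always be removed. For instances of size polynomial in their treewidth, we show how to keep additional facts so that a query can recognize the offending elements by their degree. Once these elements are set aside, one of two explicit configurations remains.

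Our \emph{second result} (Theorem~\ref{thm:monotone}) concerns signatures with a relation of arity at least four. There, every monotone MSO query is tractable on some treewidth-constructible family of unbounded treewidth. In particular, no $\ucqneq$ can take the role that the query of~\cite{AM22} has on graphs, unless \#P is tractable.

\paragraph*{Related work}
The closest results are those of~\cite{ABS16,AM22}. Like them, we reduce from a planar counting problem through the polynomial grid minor theorem of Chekuri and Chuzhoy~\cite{CC16}. Earlier lower bounds for non-probabilistic evaluation of monadic second-order logic~\cite{KT10,GHL14} concern subgraph-closed classes of graphs. In arbitrary arity, Braunfeld, Dawar, Eleftheriadis and Papadopoulos~\cite{BDEP23} proved parameterized hardness of FO model checking on substructure-closed classes whose Gaifman graphs are somewhere dense. There the query is part of the input, and the hypothesis is stronger than unbounded treewidth.

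Keeping a fact with all its elements resembles keeping a vertex with all its edges, and we borrow two ideas from the study of induced subgraphs. Lemma~\ref{lem:induced} is an algorithmic restatement of Korhonen's induced grid theorem for graphs of bounded degree~\cite{Kor23}, proved by his method. Example~\ref{ex:pd} and the instances of Section~\ref{sec:monotone} are relational variants of a construction of Pohoata and of Davies, described in~\cite{BHKM}. We also use the sunflower lemma of Erd\H{o}s and Rado~\cite{ER60}, in a deletion argument in the spirit of F\"uredi's delta-system method~\cite{Fur83}.

\medskip
Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the problem, and Section~\ref{sec:main} states the dichotomy. We prove the structure theorem in Section~\ref{sec:structure} and derive the dichotomy in Section~\ref{sec:query}. Section~\ref{sec:monotone} treats monotone queries.

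\section{Preliminaries}\label{sec:prelim}

\paragraph*{Instances}
A \emph{signature} $\sigma$ is a finite set of relation symbols of positive arity. We write $r$ for its largest arity. An \emph{instance} $I$ is a finite set of facts $R(a_1,\dots,a_n)$ over $\sigma$, and $|I|$ is the number of its facts. We write $\dom(F)$ and $\dom(I)$ for the sets of elements occurring in a fact $F$ and in an instance $I$. The \emph{Gaifman graph} of $I$ joins distinct elements that occur in a common fact. The \emph{incidence graph} of $I$ is the bipartite graph joining each fact to its elements.

\paragraph*{Graphs and treewidth}
Graphs are finite, simple and undirected. \emph{Multigraphs} may have loops and parallel edges, and are \emph{cubic} if each vertex has exactly three half-edges.

A \emph{tree decomposition} of a graph assigns a set of vertices, called a \emph{bag}, to each node of a tree. Each edge must lie in some bag, and the bags containing any given vertex must form a nonempty subtree. The \emph{treewidth} $\tw(G)$ is the least possible value of the largest bag size minus one. The treewidth of an instance is that of its Gaifman graph.

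The \emph{degeneracy} of a graph is the largest minimum degree of a subgraph. We use the following standard facts. Treewidth does not increase under taking minors, and it is at least the degeneracy. A graph of degeneracy $d$ has a vertex order in which each vertex has at most $d$ later neighbors, so it is $(d+1)$-colorable. A graph with $n\geq1$ vertices and at least $dn$ edges has a subgraph of minimum degree at least $d$. The order, the coloring and the subgraph can be found greedily.

\paragraph*{Extracting subdivisions}
A \emph{ZPP algorithm} is a randomized algorithm whose output is always correct and whose expected running time is polynomial. A \emph{ZPP reduction} is such an algorithm with an oracle. We use the result of~\cite{CC16} in the form given in~\cite[Lemma~4.4]{ABS16} and~\cite[Theorem~2.1]{AM22}.

\begin{theorem}[\cite{CC16}]\label{thm:cc}
There are an integer $c\geq1$ and a ZPP algorithm which, given a planar graph $H$ of maximum degree three and a graph $G$ with $\tw(G)\geq|V(H)|^c$, finds a subdivision of $H$ as a subgraph of $G$.
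\end{theorem}

For $N\geq2$, the \emph{wall} $W_N$ is obtained from the $N\times N$ grid by splitting every vertex into two adjacent vertices. One receives the left and upper edges, and the other receives the right and lower edges. This graph is planar, has $2N^2$ vertices, has maximum degree three, and has treewidth at least $N$. It contains $N$ disjoint paths called \emph{rows} and $N$ disjoint paths called \emph{columns}, and each row shares an edge with each column.

Put $\beta=1/(3c)$. For all sufficiently large $t$, Theorem~\ref{thm:cc} finds a subdivision of $W_{\lceil t^\beta\rceil}$ in any graph of treewidth at least $t$. We call this \emph{extracting a wall}.

\paragraph*{Queries}
Queries are constant-free sentences of FO or MSO with equality, evaluated over $\dom(I)$. A query $q$ is \emph{monotone} if every superinstance of an instance satisfying $q$ also satisfies $q$.

\section{Problem Statement}\label{sec:problem}

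\begin{definition}
A \emph{probability valuation} of an instance $I$ is a map $\pi\colon I\to[0,1]\cap\mathbb{Q}$. For a query $q$, let
\[
\pi(q,I)=\sum_{I'\subseteq I,\ I'\models q}\ \prod_{F\in I'}\pi(F)\prod_{F\in I\setminus I'}(1-\pi(F)).
\]
A subinstance $I'$ for which the product is nonzero is a \emph{possible world}. For a fixed query $q$ and a fixed class $\I$, the \emph{probability evaluation problem} is to compute $\pi(q,I)$ from $I\in\I$ and $\pi$.
\end{definition}

The known upper bound holds in every arity. Here \emph{ra-linear} time means linear time apart from the polynomial cost of rational arithmetic.

\begin{theorem}[\cite{ABS15}]\label{thm:upper}
For every signature, MSO query $q$ and integer $k$, probability evaluation for $q$ on instances of treewidth at most $k$ is in ra-linear time.
\end{theorem}

For the lower bound we make the same assumption on the class as~\cite{ABS16,AM22}.

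\begin{definition}[\cite{ABS16}]
A class $\I$ is \emph{treewidth-constructible} if an algorithm, given $k$ in unary, outputs in polynomial time a member of $\I$ of treewidth at least $k$ whenever there is one.
\end{definition}

\section{Probability Evaluation in Arbitrary Arity}\label{sec:main}

We can now state our main result. We write $\#\varphi$ for the number of satisfying assignments of a Boolean formula $\varphi$.

\begin{theorem}\label{thm:main}
For every signature $\sigma$ there is an FO query $q_\sigma$ such that, for every treewidth-constructible class $\I$ of $\sigma$-instances:
\begin{itemize}
\item If $\I$ has bounded treewidth, then probability evaluation on $\I$ is in ra-linear time for every MSO query.
\item Otherwise, probability evaluation for $q_\sigma$ on $\I$ is $\fpsp$-complete under ZPP reductions. More precisely, a ZPP algorithm maps any 3-CNF formula $\varphi$ to an instance $I\in\I$ and a valuation $\pi\colon I\to\{0,\frac12,1\}$ such that
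\[
\pi(q_\sigma,I)=\#\varphi\,/\,2^m,
\]
where $m$ is the number of facts of probability $\frac12$.
\end{itemize}
\end{theorem}

The first item is Theorem~\ref{thm:upper}. In the second, the degree of the polynomial bounding the running time depends on $\I$, but the query does not. The form of the reduction has the following consequence.

\begin{corollary}
Let $\I$ be treewidth-constructible and of unbounded treewidth. Deciding whether $\pi(q_\sigma,I)>0$ for $I\in\I$ is NP-hard under ZPP reductions. Unless $\mathrm{NP}=\mathrm{RP}$, no bounded-error polynomial-time algorithm approximates $\pi(q_\sigma,I)$ on $\I$ within any multiplicative factor.
\end{corollary}

\begin{proof}
The probability in Theorem~\ref{thm:main} is positive exactly when $\varphi$ is satisfiable. A multiplicative approximation detects this. It would thus give $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.
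\end{proof}

\paragraph*{The obstacle in higher arity}
One might try to reduce to arity two by projecting onto two attributes, or to imitate the arity-two proof by passing to a subinstance of bounded degree. Both attempts fail in arity three.

\begin{example}\label{ex:pd}
Take the facts $R(y_j,x_{i,j-1},x_{i,j})$ for $1\leq i,j\leq n$. Contracting each path $x_{i,0},\dots,x_{i,n}$ in the Gaifman graph gives $K_{n,n}$, so the treewidth is at least $n$. Yet each projection onto two positions is a forest. Moreover, a subinstance in which each element occurs in at most $d$ facts has treewidth less than $3d$: use a path of bags, the $j$-th of which holds the elements of the facts containing $y_j$.
\end{example}

\paragraph*{Proof outline}
Our query calls an element a \emph{hub} if it occurs in at least four facts, and it links two facts when they share an element that is not a hub. The reduction turns chosen elements into hubs by giving probability $1$ to a sunflower of facts containing them. We show that this can be done so that either the links alone form a prescribed planar graph, or they form disjoint paths whose ends are joined through hubs, as one needs in Example~\ref{ex:pd}. The size of the sunflowers tells the query which situation it is in. In both, local constraints make paths carry Boolean values.

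\section{Extracting Subinstances}\label{sec:structure}

\subsection{The Structure Theorem}

A \emph{center} is a single vertex or a triangle. Whenever we attach three paths to a center, each is joined to it by one edge at an end of the path. If the center is a triangle, the three paths are joined to distinct vertices.

Let $H$ be a nonempty cubic planar multigraph. A \emph{frame} for $H$ is a graph obtained by replacing each vertex of $H$ by a center, and each edge by a path of at least $60$ new vertices attached to the centers of its ends. We write $H^+$ for the graph obtained by subdividing each edge of $H$ with $100$ new vertices. The line graph of any subdivision of $H^+$ is a frame for $H$.

\begin{definition}
Let $U$ be a set of elements. The \emph{link graph} $L_U(S)$ of a set of facts $S$ has vertex set $S$, and joins two distinct facts if they share an element outside $U$. The \emph{$U$-pattern} of a fact is obtained by replacing each of its elements outside $U$ by the symbol $\star$.
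\end{definition}

\begin{definition}
A \emph{sunflower} with \emph{kernel} $A$ is a set $Z$ of at least two facts, all with the same $A$-pattern, such that $\dom(F)\cap\dom(F')=A$ for all distinct $F,F'\in Z$. The elements of $\dom(Z)\setminus A$ are its \emph{petal elements}.

A \emph{$T$-tagging} of a set of facts $S$ is a possibly empty family $\calZ$ of sunflowers of $T$ facts each, with pairwise distinct kernels, such that no petal element of a sunflower occurs in $S$ or in another sunflower. We write $U(\calZ)$ for the union of the kernels.
\end{definition}

The facts of a sunflower are distinct and have the same pattern, so each contains a petal element. Hence the sunflowers of a tagging share no fact with each other or with $S$. A tagging of $S$ is also a tagging of every subset of $S$.

\begin{theorem}\label{thm:structure}
Fix a signature $\sigma$ and integers $C\geq1$ and $T\geq2$. There are an integer $e$ and a ZPP algorithm with the following behavior. The input is a nonempty cubic planar multigraph $H$, an integer $k\geq|V(H^+)|^e$, and a $\sigma$-instance $I$ with $\tw(I)\geq k$ and $|I|\leq k^C$. The output is a set $S\subseteq I$ and a $T$-tagging $\calZ$ of $S$ by facts of $I$, with witnesses that one of the following holds for $U=U(\calZ)$.
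\begin{enumerate}
\item[(A)] The graph $L_U(S)$ is a frame for $H$.
\item[(B)] There are a position $p\in\{1,\dots,r\}$, a number $\ell\in\{2,\dots,60\}$ and a graph $\Gamma$ such that:
\begin{itemize}
\item $V(\Gamma)\subseteq U$, the minimum degree of $\Gamma$ is at least $10$, and $\Gamma$ contains a subdivision of $H^+$;
\item the components of $L_U(S)$ are paths, called \emph{wires}, one for each edge of $\Gamma$;
\item the two end facts of the wire of an edge $yy'$ have $y$ and $y'$, respectively, at position $p$;
\item all wires have exactly $\ell$ facts if $\ell<60$, and at least $60$ facts if $\ell=60$.
\end{itemize}
\end{enumerate}
\end{theorem}

\subsection{Sunflowers and Induced Frames}

We first put three known tools in the form that we need.

\begin{lemma}\label{lem:sunflower}
For all $\sigma$ and $T\geq2$ there is an integer $\nu$ such that any $\nu$ distinct facts contain a sunflower of $T$ facts.
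\end{lemma}

\begin{proof}
By~\cite{ER60}, for all $r$ and $t$, every sufficiently large family of distinct sets of size at most $r$ contains $t$ sets whose pairwise intersections all equal one set $A$. At most $|\sigma|r^r$ facts have any given set of elements, so we can apply this to the sets $\dom(F)$ with $t=T|\sigma|(r+1)^r$. There are at most $|\sigma|(r+1)^r$ possible $A$-patterns, so $T$ of the resulting facts have the same one.
\end{proof}

A \emph{tripod} is a center with three disjoint, possibly empty paths attached to it, called its \emph{arms}. The \emph{length} of an arm is its number of vertices. A tripod has maximum degree at most three and no clique of size four. The next lemma is folklore.

\begin{lemma}\label{lem:tripod}
Given one, two or three vertices of a connected graph, we can find in polynomial time an induced tripod containing them.
\end{lemma}

\begin{proof}
Call the vertices $u,v,w$, allowing repetitions. Take a shortest path $P$ from $u$ to $v$. If it contains $w$, we are done. Otherwise add a shortest path from $w$ to $P$, and let $z$ be its last vertex outside $P$. Among the added vertices, only $z$ has neighbors on $P$. If $z$ has one such neighbor, or exactly two that are consecutive, we have a tripod. Otherwise delete the vertices of $P$ strictly between the first and the last neighbor of $z$. This leaves a tripod with center $z$.
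\end{proof}

The third tool is due in substance to Korhonen~\cite{Kor23}. We go through his contraction argument because we need an algorithm.

\begin{lemma}\label{lem:induced}
For every $d$ there are an integer $e_d$ and a ZPP algorithm which, given a nonempty cubic planar multigraph $H$ and a graph $G$ of maximum degree at most $d$ with $\tw(G)\geq|V(H^+)|^{e_d}$, finds an induced subgraph of $G$ that is a frame for $H$.
\end{lemma}

\begin{proof}
Color $G$ greedily so that vertices of the same color are at distance at least five. The number of colors is bounded in terms of $d$. We process the colors in turn, each time passing to an induced subgraph.

In the current graph, the balls of radius two around the vertices of the current color are disjoint and connected, and have at most $d^2+1$ vertices. Contract each ball. This divides $\tw+1$ by at most $d^2+1$. Extract a wall from the contracted graph, and choose an original edge for each edge of the extracted subdivision. Keep the uncontracted vertices of the subdivision. In each ball that it uses, keep an induced tripod containing the at most three ends of chosen edges in this ball. Delete all other vertices. The new graph has the wall as a minor, so a lower bound $t$ on the treewidth becomes a lower bound $t^{\Omega(1)}$.

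Let $G'$ be the final graph. If $e_d$ is large enough, Theorem~\ref{thm:cc} finds a subdivision $Q$ of $H^+$ in $G'$. By construction, each ball of radius two in $G'$ is an induced subgraph of a tripod. Hence $G'$ has maximum degree at most three, its triangles are vertex-disjoint, and adjacent vertices of degree three lie in a common triangle.

Consider an edge $uv$ of $G'$ that is not in $Q$ but has both ends in $Q$. Then $u$ and $v$ have degree two in $Q$ and degree three in $G'$. So they lie in a triangle $uvw$, and the edges $uw$ and $vw$ belong to $Q$. If $w$ has degree three in $Q$, use this triangle as a center. Otherwise delete $w$ and route the path through $uv$. These changes do not interfere, because the triangles are disjoint, and they yield an induced subgraph. The path for an edge of $H$ had at least $100$ inner vertices. It loses at most two to centers and at most a third of the others, so at least $60$ remain.
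\end{proof}

\subsection{Proof of the Structure Theorem}

In this subsection, \emph{constants} depend only on $\sigma$, $C$ and $T$. A quantity is \emph{large} if it is at least $k^\delta$ for a constant $\delta>0$. We choose $e$ last. We may therefore assume that each of the finitely many large quantities below exceeds any required constant power of $|V(H^+)|$, and in particular any required constant. We may also assume $r\geq2$, since otherwise no input satisfies the hypotheses.

\paragraph*{Step 1: A sparse subinstance}
The \emph{trace} of a fact $F$ on a set of elements $V$ is $\dom(F)\cap V$.

\begin{lemma}\label{lem:sparse}
A ZPP algorithm finds a subinstance $J\subseteq I$, a large integer $N$, and a subdivision of $W_N$ in the incidence graph of $J$, such that the facts of $J$ have at most $N^{1/4}|V|$ distinct nonempty traces on any set $V$.
\end{lemma}

\begin{proof}
For a relation $R$ and positions $i<j$, the corresponding \emph{projection} of $J$ is the graph with an edge $a_ia_j$ for each fact $R(\mathbf a)\in J$ with $a_i\neq a_j$. There are at most $g=|\sigma|r^2$ projections, and their union gives the edges of the Gaifman graph. Put $\varepsilon=\beta/(8r)$.

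We maintain a subinstance $J$ and a large number $t\leq\tw(J)$, starting from $I$ and $k$. If some projection has degeneracy greater than $t^\varepsilon$, extract a wall from it. Replace $J$ by a set of $R$-facts with exactly one witness for each edge of the extracted subdivision, and replace $t$ by $\lceil t^{\varepsilon\beta}\rceil$. This projection now has maximum degree three, and this remains true in all subinstances. So it is never chosen again. The process therefore stops after at most $g$ rounds, with $t$ still large.

At the end, each subgraph of the Gaifman graph on $n$ vertices has at most $gt^\varepsilon n$ edges. Its degeneracy is thus at most $2gt^\varepsilon$. A nonempty trace on $V$ is a clique. It consists of an element of $V$ and at most $r-1$ of its later neighbors in a degeneracy order. The number of such traces is at most
\[
|V|\,(2gt^\varepsilon+1)^{r-1}\leq|V|\,t^{\beta/8}.
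\]
In a tree decomposition of the incidence graph, replacing each fact by its elements gives a tree decomposition of the Gaifman graph. So the incidence graph has treewidth at least $(t+1)/r-1\geq t^{1/2}$. Extract a wall from it, with $N=\lceil t^{\beta/2}\rceil$.
\end{proof}

\paragraph*{Step 2: Choosing a scale}
A \emph{chain} is a path in the incidence graph of $J$ whose ends are two distinct facts. The elements lying on this path are its \emph{joints}. An element \emph{occurs} in a chain if it occurs in one of its facts, whether or not it is a joint. A \emph{system} is an indexed family $\calP$ of chains such that each vertex of the incidence graph lies on at most two of them. In particular $|\calP|\leq|J|$. The \emph{popularity} of an element is the number of chains of $\calP$ in which it occurs.

The \emph{initial system} consists of the $N$ rows and $N$ columns from Lemma~\ref{lem:sparse}, where we remove end vertices that are elements. Each row shares a fact with each column, since they shared an edge of the incidence graph.

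As $|J|\leq k^C$ and $N$ is large, there is a constant integer $b\geq3$ with $|J|\leq N^{(b-2)/4}$. Let $K$ be the greatest integer with $K^{3b^2+b+1}\leq N^{1/4}$. Then $K$ is large. Put
\[
\gamma_1=K^3,\qquad \gamma_2=K\gamma_1^b,\qquad\text{so that}\qquad K\gamma_2^b\leq N^{1/4}.
\]
The next lemma cuts the chains until popular elements are scarce at two thresholds at once.

\begin{lemma}\label{lem:scale}
We can compute in polynomial time a system $\calP$, a rational $D\geq N^{1/2}$, and sets of elements $Y\subseteq X\subseteq X'$ such that:
\begin{enumerate}
\item[(i)] Either $\calP$ is the initial system, $D=N$ and $Y=\emptyset$; or $Y\neq\emptyset$, at least $K$ elements of $Y$ occur in each chain, and $|\calP|\geq D|Y|$.
\item[(ii)] Elements outside $X$ have popularity less than $D/\gamma_1$, and elements outside $X'$ have popularity less than $D/\gamma_2$.
\item[(iii)] Both $|X|D/\gamma_2$ and $N^{1/4}|X'|$ are at most $2|\calP|/K$.
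\end{enumerate}
\end{lemma}

\begin{proof}
We maintain a triple $(\calP,D,Y)$ satisfying (i), starting from the initial system. Let $X_\gamma$ be the set of elements of popularity at least $D/\gamma$. Suppose that, for some $\gamma\in\{\gamma_1,\gamma_2\}$,
\begin{equation}\label{eq:many}
|X_\gamma|>\gamma^b\,|\calP|/D.
\end{equation}
Scan the facts of each chain in order. As soon as at least $K$ distinct elements of $X_\gamma$ occur in the current piece, close it and start a new piece at the next fact. Discard the last piece if it was not closed. Each closed piece has at least two facts, as $K>r$. So the closed pieces form a system $\calP'$.

Fewer than $2K$ elements of $X_\gamma$ occur in any piece. A chain in which $x$ such elements occur therefore yields at least $x/(2K)-1$ closed pieces. The values of $x$ sum to at least $|X_\gamma|D/\gamma$. Using $\gamma\geq4K$ and~\eqref{eq:many}, we get
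\[
|\calP'|\ \geq\ \frac{|X_\gamma|D}{2K\gamma}-|\calP|\ \geq\ \frac{|X_\gamma|D}{\gamma^2}\ >\ \gamma^{b-2}|\calP|.
\]
Thus $(\calP',D/\gamma^2,X_\gamma)$ satisfies (i), and we continue with this triple.

Each round increases $|\calP|$, so there are at most $|J|$ rounds. Each round also increases $|\calP|\,D^{(b-2)/2}$. At all times we therefore have
\[
D^{(b-2)/2}\geq N^{(b-2)/2}/|J|\geq N^{(b-2)/4},
\]
that is, $D\geq N^{1/2}$.

When the process stops, put $X=X_{\gamma_1}\cup Y$ and $X'=X_{\gamma_2}\cup Y$. Then (ii) holds. Since $|Y|\leq|\calP|/D$ and~\eqref{eq:many} fails for both values of $\gamma$, we have $|X|\leq2\gamma_1^b|\calP|/D$ and $|X'|\leq2\gamma_2^b|\calP|/D$. Now (iii) follows from $\gamma_2=K\gamma_1^b$, from $K\gamma_2^b\leq N^{1/4}$, and from $D\geq N^{1/2}$.
\end{proof}

From now on, popularity refers to the system $\calP$ of Lemma~\ref{lem:scale}.

\paragraph*{Step 3: Tagging the popular elements}

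\begin{lemma}\label{lem:tag}
We can compute in polynomial time a subfamily $\calP_1\subseteq\calP$ with $|\calP_1|\geq\frac34|\calP|$, and a $T$-tagging $\calZ$ of the facts of $\calP_1$ by facts of $J$, such that $U=U(\calZ)$ contains every element of $X$ that occurs in $\calP_1$, and contains no joint of a chain of $\calP_1$.
\end{lemma}

\begin{proof}
First discard the at most $2|X'|$ chains that have a joint in $X'$. Then repeat the following while some fact $F$ of a remaining chain contains an element $x\in X$ that lies in no kernel chosen so far. Let $A$ be the trace of $F$ on $X'$, and consider all facts of remaining chains whose trace on $X'$ is $A$.
\begin{itemize}
\item If there are fewer than $\nu$ of them, where $\nu$ is the constant of Lemma~\ref{lem:sunflower}, discard the at most $2\nu$ chains that contain them.
\item Otherwise, find among them a sunflower $Z$ of $T$ facts and add it to $\calZ$. Discard all chains in which an element of $\dom(Z)\setminus X'$ occurs. By (ii), there are at most $rTD/\gamma_2$ such chains.
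\end{itemize}

The first case occurs at most once per trace, hence at most $N^{1/4}|X'|$ times by Lemma~\ref{lem:sparse}. In the second case the kernel of $Z$ contains $A$, and so it contains $x$. This case thus occurs at most $|X|$ times, and the kernels are pairwise distinct. By (iii), the number of discarded chains is at most
\[
2|X'|+2\nu N^{1/4}|X'|+rT|X|D/\gamma_2\ \leq\ (4+4\nu+2rT)\,|\calP|/K\ \leq\ |\calP|/4.
\]

Let $\calP_1$ be the family of remaining chains. Once $Z$ is chosen, no element of $\dom(Z)\setminus X'$ occurs in a remaining chain. So, outside $X'$, the sunflowers share no element with each other or with $\calP_1$. All petal elements lie outside $X'$, because the facts of a sunflower have the same trace on $X'$. Hence $\calZ$ is a tagging.

The stopping condition gives the claim on $X$. Finally, the joints of $\calP_1$ lie outside $X'$, and no element of $U\setminus X'$ occurs in $\calP_1$. So no joint of $\calP_1$ is in $U$.
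\end{proof}

For $P\in\calP_1$, write $L_U(P)$ for the link graph of the facts of $P$. It is connected, because the joints of $P$ avoid $U$.

\paragraph*{Step 4: Sampling}
Keep each chain of $\calP_1$ independently with probability $K^2/D$, which is at most $1$. Call the resulting family $\calP_2$. We claim that, with probability at least $1/2$, the following hold for a suitable constant $\Delta$.
\begin{enumerate}
\item[(a)] Each element outside $U$ occurs in fewer than $\Delta$ chains of $\calP_2$.
\item[(b)] If $Y=\emptyset$, then $\calP_2$ contains at least $K$ rows and at least $K$ columns. If $Y\neq\emptyset$, then $|\calP_2|\geq K^2|Y|/4$.
\end{enumerate}

An element outside $U$ that occurs in $\calP_1$ is outside $X$, so its popularity is less than $D/K^3$. It occurs in $\Delta$ or more sampled chains with probability at most $(D/K^3)^\Delta(K^2/D)^\Delta=K^{-\Delta}$. There are at most $rk^C$ elements and $K$ is large. So some constant $\Delta$ makes (a) fail with probability at most $1/10$.

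If $Y=\emptyset$, then $\calP_1$ has at least $N/2$ rows and at least $N/2$ columns, and we expect to keep at least $K^2/2$ of each. If $Y\neq\emptyset$, we expect to keep at least $\frac34K^2|Y|$ chains. By Chernoff's bound, (b) fails with probability $2^{-\Omega(K^2)}$. This proves the claim. Both conditions can be checked, so we resample until they hold.

Let $\Lambda$ be the graph on $\calP_2$ in which two chains are adjacent if some element outside $U$ occurs in both. Chains that share a fact are adjacent, since every fact of a chain contains one of its joints. We conclude according to the degeneracy of $\Lambda$.

\paragraph*{Step 5: If $\Lambda$ has degeneracy at least $K$, we obtain (A)}
Extract from $\Lambda$ a subdivision $Q$ of a wall $W_t$, with $t$ large. For each edge $PP'$ of $Q$, choose a fact of $P$ and a fact of $P'$, possibly equal, that share an element outside $U$. At most three facts are chosen for each vertex $P$ of $Q$. By Lemma~\ref{lem:tripod}, they lie in a set $S_P$ that induces a tripod in $L_U(P)$. Let $S_0$ be the union of the sets $S_P$.

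The facts containing a given element outside $U$ form a clique of the link graph. So this element occurs in at most three facts of each $S_P$, and by (a) in at most $3\Delta$ facts of $S_0$. Thus $L_U(S_0)$ has maximum degree at most $3r\Delta$, which is a constant.

Take a tree decomposition of $L_U(S_0)$, and replace each fact $F$ by the at most two chains $P$ with $F\in S_P$. The result is a tree decomposition of $Q$. Indeed, each $S_P$ is connected, and the two facts chosen for an edge of $Q$ are equal or adjacent. Hence $\tw(L_U(S_0))\geq(t+1)/2-1$, which is large. Lemma~\ref{lem:induced} now gives $S\subseteq S_0$ such that $L_U(S)$ is a frame for $H$.

\paragraph*{Step 6: If $\Lambda$ has degeneracy less than $K$, we obtain (B)}
In this case $Y\neq\emptyset$, since otherwise (b) would give a subgraph of $\Lambda$ that is complete bipartite with $K$ vertices on each side. Color $\Lambda$ with $K$ colors and keep a largest color class. By (b), it has at least $K|Y|/4$ chains. No element outside $U$ occurs in two of them.

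By (i), each of these chains has a position $p$ at which its facts contain at least $K/r$ distinct elements of $Y$. Keep at least $K|Y|/(4r)$ chains with the same $p$. Call these elements of $Y$ the \emph{terminals} of the chain. They belong to $U$ by Lemma~\ref{lem:tag}.

We build a graph on $Y$, starting with no edges and processing the chains one at a time. If the current chain has two distinct terminals that are not yet adjacent, join one such pair and assign the chain to the new edge. If this succeeds for every chain, we get at least $K|Y|/(4r)$ edges. If it fails for some chain, the terminals of this chain form a clique of size at least $K/r$. In both cases we obtain a nonempty graph $\Gamma_0$ with at least $\frac{K}{4r}|V(\Gamma_0)|$ edges, each assigned to its own chain.

Let $yy'$ be an edge of $\Gamma_0$, with chain $P$. Choose facts of $P$ that have $y$ and $y'$ at position $p$. They are distinct because $y\neq y'$. Let the wire of $yy'$ be a shortest path between them in $L_U(P)$. Each wire is an induced path of the link graph. Different wires share no element outside $U$, so they are disjoint and nonadjacent.

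Label each edge by the minimum of $60$ and the number of facts of its wire, and keep the edges with the most frequent label $\ell$. There are at most $59$ labels, so the remaining graph has a subgraph $\Gamma$ of minimum degree at least $K/(236r)$. This number is large. Hence $\Gamma$ has minimum degree at least $10$ and large treewidth, and Theorem~\ref{thm:cc} finds a subdivision of $H^+$ in it. Taking for $S$ the union of the wires of $\Gamma$ gives (B).

\medskip
In both cases $S$ consists of facts of $\calP_1$, so $\calZ$ is a tagging of $S$. This proves Theorem~\ref{thm:structure}.\qed

\section{The Hard Query}\label{sec:query}

We now build one FO query that evaluates a planar constraint problem on either outcome of Theorem~\ref{thm:structure}.

\subsection{Planar Networks}

A \emph{network} is a nonempty cubic planar multigraph $H$ whose vertices are labeled $\mathsf{EQ}$ or $\mathsf{OR}$ and whose edges are labeled \emph{positive} or \emph{negative}. A \emph{solution} assigns a bit to each half-edge, subject to the following conditions:
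\begin{itemize}
\item the two bits of an edge are equal if it is positive, and different if it is negative;
\item the three bits at an $\mathsf{EQ}$ vertex are equal;
\item at least one bit at an $\mathsf{OR}$ vertex is $1$.
\end{itemize}
We write $\#H$ for the number of solutions.

\begin{lemma}\label{lem:network}
Given a 3-CNF formula $\varphi$, we can compute in polynomial time a network $H$ with $\#H=\#\varphi$.
\end{lemma}

\begin{proof}
By~\cite[Theorem~3.2]{HMRS98}, which uses Lichtenstein's crossover gadget, we can compute a CNF formula with the same number of models, at most three literals per clause, and a planar variable--clause incidence graph. Repeat literals so that each clause has exactly three, drawing the repetitions as parallel edges. Label the clauses $\mathsf{OR}$, and give each edge the sign of its literal.

Replace each variable with $d$ occurrences by a cycle of $d$ vertices labeled $\mathsf{EQ}$, joined by positive edges. The cycle is a loop if $d=1$ and a double edge if $d=2$. Attach one occurrence to each vertex, in the cyclic order of the drawing. The solutions of this network correspond bijectively to the models.
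\end{proof}

\subsection{Carrying Bits along Paths}

\begin{definition}
A graph is \emph{admissible} if each of its components is one of the following:
\begin{itemize}
\item a path with $1$, $6$, $7$, $8$ or $9$ vertices;
\item a tripod whose arms all have length $2$, or all have length $7$;
\item a tripod whose arms have lengths in $\{1,6\}$, not all equal to $1$.
\end{itemize}
\end{definition}

A \emph{track} is a path divided into consecutive parts $s_0,B_1,s_1,\dots,B_j,s_j$, with $j\geq2$. Each $s_i$ is a single vertex, called a \emph{switch}. The blocks $B_1$ and $B_j$ have four vertices, and the other blocks have three or four. The \emph{parity} of the track is that of $j$.

Every path with $n\geq51$ vertices can be made a track of either parity. Indeed, the interval $[(n-1)/5,(n-3)/4]$ has length at least two, so it contains integers $j$ of both parities. For such a $j$ we have $2\leq n-1-4j\leq j$, and we give four vertices to exactly $n-1-4j$ blocks.

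Suppose that some switches are deleted. The track \emph{alternates} if exactly one of $s_{i-1}$ and $s_i$ remains, for each $1\leq i\leq j$. There are two alternating states. In each, $s_0$ and $s_j$ have the same status if and only if the track is even.

\begin{lemma}\label{lem:track}
Let a graph contain a path consisting of a track and one further vertex at each end, all vertices of this path having degree at most two. Consider an admissible induced subgraph that contains this path, except possibly for some switches. Then the track alternates.
\end{lemma}

\begin{proof}
If $s_{i-1}$ and $s_i$ are both absent, then $B_i$ is a component with three or four vertices, which is not allowed. Suppose that both are present. Then there is a path of vertices of degree at most two with at least $3+1+3+1+3$ vertices if $1<i<j$, and at least $1+1+4+1+3$ vertices if $i\in\{1,j\}$. An admissible graph has no such path with ten vertices.
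\end{proof}

\begin{lemma}\label{lem:frame}
Given a network $H$ and a frame $G$ for it, we can compute a set of switches in $G$ such that exactly $\#H$ subsets of the switches leave an admissible graph when deleted. Moreover, deleting switches never creates an isolated vertex.
\end{lemma}

\begin{proof}
On each path leaving a center, reserve the first two vertices if the center is labeled $\mathsf{EQ}$, and the first vertex if it is labeled $\mathsf{OR}$. At least $56$ vertices remain on the path of each edge of $H$. Make them an even track if the edge is positive, and an odd track otherwise. Every vertex of $G$ has a neighbor that is not a switch, which proves the last claim.

By Lemma~\ref{lem:track}, admissibility forces all tracks to alternate. Give a half-edge the bit $1$ if the first switch from its center is present. This is a bijection between the states in which all tracks alternate and the assignments that satisfy the edge conditions.

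In such a state, a component without a center consists of two blocks and one switch, so it is a path with $7$, $8$ or $9$ vertices. The component of an $\mathsf{EQ}$ center is a tripod with an arm of length $2$ for each bit $0$ and of length $7$ for each bit $1$. For an $\mathsf{OR}$ center, these lengths are $1$ and $6$. So the graph is admissible exactly when the vertex conditions hold.
\end{proof}

\subsection{Definition of the Query}

Number the pairs $(p,\ell)\in\{1,\dots,r\}\times\{2,\dots,60\}$ bijectively by integers $\mu(p,\ell)\in\{2,\dots,59r+1\}$. We define the following notions on an arbitrary instance $I'$.
\begin{itemize}
\item A \emph{hub} is an element that occurs in at least four facts. Let $U'$ be the set of hubs, and let $L=L_{U'}(I')$.
\item A \emph{bundle} is a maximal nonempty set of facts that are isolated in $L$ and have the same $U'$-pattern.
\item The \emph{mode} is $\lfloor n/11\rfloor$, where $n$ is the size of a largest bundle, or $0$ if there is none.
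\item The \emph{$p$-load} of a hub $y$ is the sum of the residues $|B|\bmod11$, over the bundles $B$ whose pattern has $y$ at position $p$.
\item The graph $L^{p,\ell}$ has as vertices the components of $L$ that are paths with exactly $\ell$ facts. Two of them are adjacent if an end fact of one and an end fact of the other have the same element at position $p$.
\end{itemize}

\begin{definition}
The query $q_\sigma$ holds in $I'$ if one of the following is true:
\begin{enumerate}
\item the mode is $0$ or $1$, and $L$ is admissible;
\item the mode is $\mu(p,\ell)$ with $\ell<60$, and $L^{p,\ell}$ is admissible;
\item the mode is $\mu(p,60)$, the graph $L$ is admissible, and the $p$-load of every hub is in $\{0,2,3,6,8,9,10\}$.
\end{enumerate}
\end{definition}

This query is expressible in FO. Facts can be quantified as tuples, with a finite case distinction on the relation. So hubs, adjacency in $L$, and equality of patterns are definable. The vertices of $L^{p,\ell}$ are represented by $\ell$-tuples of facts, up to reversal. Admissibility says that each vertex lies in a set of at most $24$ vertices that is closed under adjacency and induces a graph from a finite list.

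Each of the finitely many relevant modes is a condition on bundle sizes up to a fixed threshold. In these modes all bundles have bounded size, so their residues are definable. Finally, the $p$-load of $y$ is at least $j$ exactly when some set of at most $j$ of the relevant bundles has residues summing to at least $j$. We need this test only for $j\leq11$.

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to prove the second item. Membership in $\fpsp$ is standard: the query can be checked in polynomial time, so $\pi(q_\sigma,I)$ times the product of the denominators of $\pi$ is a \#P function. As counting the models of a 3-CNF formula is \#P-complete, it suffices to give the announced reduction.

By constructibility, there is a constant $C$ such that for each $k\geq2$ we can compute $I\in\I$ with $\tw(I)\geq k$ and $|I|\leq k^C$. Put $T=11(59r+1)$, and let $e$ be given by Theorem~\ref{thm:structure}. From $\varphi$, compute the network $H$ of Lemma~\ref{lem:network}. Construct $I$ for $k=|V(H^+)|^e$, and apply Theorem~\ref{thm:structure} to obtain $S$, $\calZ$ and $U$.

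Put $\mu=1$ in outcome (A), and $\mu=\mu(p,\ell)$ in outcome (B). In each sunflower, give probability $1$ to exactly $11\mu$ facts, which we call \emph{tags}. We specify probabilities on $S$ below. All facts whose probability is not specified get probability $0$.

Consider any possible world $I'$. Each element of $U$ occurs in at least $11$ tags, and each petal element occurs in at most one fact. The facts containing any other element form a clique in $L_U(S)$, so there are at most three of them. Hence \emph{the set of hubs of $I'$ is exactly $U$}. The graph $L$ therefore consists of $L_U(S\cap I')$ together with the tags, which are isolated.

The tags of one sunflower have the same $U$-pattern. Tags of different sunflowers have different $U$-patterns, since the kernels differ. So each bundle contains either no tag or exactly $11\mu$ tags.

We distinguish three cases, and show in each that exactly $\#H$ possible worlds satisfy $q_\sigma$.

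\emph{Outcome (A).} Apply Lemma~\ref{lem:frame} to the frame $L_U(S)$. Give probability $\frac12$ to the switches and probability $1$ to the other facts of $S$. No fact of $S$ is ever isolated, so the mode is always $0$ or $1$. The claim follows from Lemma~\ref{lem:frame}.

\emph{Outcome (B) with $\ell<60$.} Let $Q$ be the subdivision of $H^+$ in $\Gamma$. Its line graph is a frame for $H$, whose vertices we identify with the wires of $Q$. Apply Lemma~\ref{lem:frame} to this frame. In each wire that is a switch, give probability $\frac12$ to one end fact. Give probability $1$ to all other facts of the wires of $Q$.

In a possible world, an isolated fact of $S$ must be an end fact of a wire of $Q$. End facts in the same bundle have the same vertex of $\Gamma$ at position $p$, so a bundle contains at most three of them. Also $\calZ\neq\emptyset$, because $U\neq\emptyset$. The mode is therefore always $\mu(p,\ell)$.

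The vertices of $L^{p,\ell}$ are exactly the wires that are entirely present. So $L^{p,\ell}$ is the line graph of $Q$ without the switches whose uncertain fact is absent. The claim follows again from Lemma~\ref{lem:frame}.

\emph{Outcome (B) with $\ell=60$.} Let $Q$ be as above. In each wire of $Q$, make a track of the at least $58$ facts between the two end facts. For each negative edge of $H$, make one track odd along the corresponding path of $Q$. Make all other tracks even. Give probability $\frac12$ to the switches and probability $1$ to all other facts of these wires.

Each vertex $y$ of degree three in $Q$ is incident to at least seven edges of $\Gamma$ outside $Q$. Choose three of them if $y$ is labeled $\mathsf{EQ}$, and seven if it is labeled $\mathsf{OR}$. For each chosen edge, give probability $1$ to the end fact of its wire that has $y$ at position $p$. These extra facts are always isolated, even if both ends of one wire are chosen, because wires have at least $60$ facts.

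In a possible world, every isolated fact of $S$ is again an end fact. For each $y$, at most $3+7=10$ end facts of positive probability have $y$ at position $p$. Hence the mode is always $\mu(p,60)$. Moreover, the $p$-load of a hub $y$ is exactly the number of isolated facts of $S\cap I'$ that have $y$ at position $p$.

By Lemma~\ref{lem:track}, admissibility of $L$ forces all tracks to alternate. Conversely, if they alternate, then all components of $L$ are paths with $1$, $6$, $7$, $8$ or $9$ vertices, so $L$ is admissible. In such a state, give an end of a wire of $Q$ the bit $1$ if its end fact is isolated, that is, if the adjacent switch is absent. Either bit of a wire determines its state, and the two bits are equal exactly when its track is even. The load condition now reads as follows.
\begin{itemize}
\item At a vertex of degree two in $Q$, the load is the sum of two bits. It is allowed exactly when they are equal.
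\item At an $\mathsf{EQ}$ vertex, the load is $3$ plus the sum of three bits. It is allowed exactly when they are all equal.
\item At an $\mathsf{OR}$ vertex, the load is $7$ plus the sum of three bits. It is allowed exactly when one of them is $1$.
\item At any other hub, the load is $0$, which is allowed.
\end{itemize}
So the satisfying worlds correspond bijectively to the solutions of $H$.

In all three cases each possible world has probability $2^{-m}$. Thus $\pi(q_\sigma,I)=\#H/2^m=\#\varphi/2^m$.
\end{proof}

\section{Monotone Queries}\label{sec:monotone}

The query $q_\sigma$ is not monotone. In arity two, the dichotomy also holds with a monotone MSO query~\cite{ABS16}, and on graphs it holds with a $\ucqneq$~\cite{AM22}. We show that this fails from arity four onwards, unless \#P is tractable.

\begin{theorem}\label{thm:monotone}
Let $\sigma$ contain a relation of arity at least four. For every monotone MSO query $q$ over $\sigma$, there is a treewidth-constructible class of unbounded treewidth on which probability evaluation for $q$ is in polynomial time.
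\end{theorem}

The idea is to build instances in which every world that falsifies $q$ falls apart into narrow strips.

\begin{proof}
Let $R$ have arity at least four. We write $R(a,b,u,v)$ for the fact in which $v$ fills all positions from the fourth onwards. Call an instance \emph{plain} if it consists of such facts and if, in each of them, $u$ and $v$ are distinct, differ from $a$ and $b$, and occur in no other fact. Subinstances of plain instances are plain.

If no plain instance satisfies $q$, take for each $n$ a plain instance whose first two positions form the $n\times n$ grid. On this class the probability of $q$ is always $0$, and we are done. Otherwise, fix a plain instance
\[
M=\{R(a_j,b_j,u_j,v_j)\mid1\leq j\leq m\}
\]
that satisfies $q$. By monotonicity we may assume $m\geq1$. Let $A$ be the set of all $a_j$ and $b_j$.

\emph{The class.} For $n\geq1$, take disjoint copies $A_1,\dots,A_n$ of $A$, and write $a_j^i$ and $b_j^i$ for the copies of $a_j$ and $b_j$ in $A_i$. Take further elements $x_{h,t}$ for $1\leq h\leq n$ and $0\leq t\leq2mn$. Put $t(i,j)=2((i-1)m+j)$. For all $i$ and $j$, and for $t\in\{t(i,j)-1,\,t(i,j)\}$, let \emph{layer $t$} consist of the facts
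\[
R(a_j^i,\,b_j^i,\,x_{h,t-1},\,x_{h,t})\qquad(1\leq h\leq n).
\]
Let $I_n$ be the union of all layers. In its Gaifman graph, each of the $n$ disjoint paths $x_{h,0},\dots,x_{h,2mn}$ is adjacent to each $a_1^i$. This gives a $K_{n,n}$ minor, so $\tw(I_n)\geq n$. The class $\{I_n\mid n\geq1\}$ is thus treewidth-constructible and has unbounded treewidth.

\emph{Cuts.} Facts in different even layers share no element $x_{h,t}$. So a world that meets all of the layers $t(i,1),\dots,t(i,m)$, for some $i$, contains a copy of $M$ and satisfies $q$. Define the \emph{$i$-th cut} $d_i$ of a world as the index of the first of these layers from which it has no fact, if there is one. In a world that falsifies $q$, all $n$ cuts exist. Put $d_0=0$, $d_{n+1}=2mn+1$, and $A_0=A_{n+1}=\emptyset$.

For given values of $d_i$ and $d_{i+1}$, call the union of the layers strictly between them a \emph{strip}. Removing $A_i\cup A_{i+1}$ from its Gaifman graph leaves disjoint paths, so its treewidth is at most $4m+1$. The only elements that it can share with the layers before $d_i$ are those of $A_i$.

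\emph{Dynamic programming.} We view the part of a world lying in a set of layers as a structure whose domain contains all elements of these layers, together with any distinguished elements. Let $q'$ be $q$ relativized to the elements that occur in present facts, and let $\rho$ be its quantifier rank. The \emph{type} of a structure with distinguished elements is the set of MSO formulas of rank at most $\rho$ that it satisfies. There are constantly many types.

By the Feferman--Vaught theorem for MSO (see~\cite{Mak04}), if two structures share only distinguished elements, then their types determine the type of their union. So the type of the part before $d_{i+1}$, with $A_{i+1}$ distinguished, is a fixed function of two types. These are the type of the part before $d_i$, with $A_i$ distinguished, and the type of the part in the strip, with $A_i$ and $A_{i+1}$ distinguished.

Let $f(i,d,\tau)$ be the probability that the first $i$ cuts exist, that $d_i=d$, and that the part before layer $d$ has type $\tau$. This event depends only on the layers up to $d$. Given that $d_i=d$, we have $d_{i+1}=t(i+1,j)$ exactly when the world has no fact of layer $t(i+1,j)$ and meets each layer $t(i+1,j')$ with $j'<j$.

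The probability of the first condition is a product. The second condition, together with any prescribed type for the strip, is an MSO property of the strip. To express it, we add a constant number of unary relations, with facts of probability $1$, that mark the domain, the distinguished elements, and the fourth-position elements of the layers $t(i+1,j')$. Its probability can then be computed by Theorem~\ref{thm:upper}.

The layers up to $d$, the strip, and the next cut are disjoint sets of facts, so they are independent. We can therefore compute all values $f(i+1,\cdot,\cdot)$ from the values $f(i,\cdot,\cdot)$, starting from the empty part at $i=0$. Adding the last strip and summing over the types that falsify $q'$ gives $1-\pi(q,I_n)$. There are $O(n)$ values and transitions. Each is the probability of an event, so its denominator divides the product of the input denominators. The computation thus takes polynomial time.
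\end{proof}

\section{Conclusion}

Among treewidth-constructible families, bounded treewidth separates tractable from hard probability evaluation on every finite signature. A single FO query per signature witnesses hardness under ZPP reductions, for exact computation and for multiplicative approximation. From arity four onwards, every monotone MSO query is tractable on some such family of unbounded treewidth.

Three questions remain. First, we have not determined whether a monotone hard query exists in arity three: Theorem~\ref{thm:monotone} needs two positions for the copies of $M$ and two more for the paths. Second, our reduction is randomized, like those of~\cite{ABS16,AM22}. Third, Steps~2 and~4 of Section~\ref{sec:structure} use the fact that the instance has size polynomial in its treewidth. It would be interesting to know whether Theorem~\ref{thm:structure} holds without this hypothesis, as this would be a step towards lower bounds in arbitrary arity under the weaker unboundedness conditions of~\cite{KT10,GHL14}.

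\end{document}
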